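# Whole-Sequence Convergence of an Exact Penalty SQP Algorithm under Convexity and Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for a sequential quadratic programming algorithm with a two parameter $\ell_\infty$ exact penalty function is strengthened from a statement about cluster points to convergence of the whole sequence. The Hessian approximations must have their eigenvalues between fixed positive bounds, but may otherwise vary arbitrarily. If the penalty parameters are altered finitely often, and the problem is convex near one cluster point after a $C^1$ change of variables, then the iterates converge along a path of finite length. For convex $C^1$ programmes with a Karush-Kuhn-Tucker point, a modified penalty update gives convergence to a solution with no hypothesis on the iterates or the parameters. The proofs rest on a length bound for approximate projections onto nested convex sets.

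## 1 Introduction

This paper concerns the Sequential Quadratic Programming (SQP) method called Algorithm A in [1]. It is applied to the Non-Linear Programme (NLP)

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^1$. Iteration $k$ starts from a point $x_k$ and uses a symmetric matrix $H_k$. The following is assumed in all results on the algorithm.

**Assumption 1.1** *There are constants $0<h_-\le h_+$ such that every eigenvalue of every $H_k$ lies in $[h_-,h_+]$.*

Theorem 3.1 of [1] has three hypotheses: the iterates are bounded, the matrices are bounded, and the penalty parameters are altered finitely often. It concludes that every cluster point is critical for the penalty function. Under Assumption 1.1 three further results are proved here.

- If the parameters are altered finitely often, and the problem is convex near one cluster point in some system of coordinates, then $\sum_k\|x_{k+1}-x_k\|<\infty$. When the gradients are locally Lipschitz, convex level sets of the penalty function are enough (Theorem 3.5).
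- For a convex programme with a Karush-Kuhn-Tucker (KKT) point, finitely many alterations imply convergence to a solution. Neither the iterates nor the solution set are assumed bounded (Theorem 3.6).
- For the same programmes, a modified penalty update removes the hypothesis on the parameters too (Theorem 3.7).

The lower eigenvalue bound is not required in [1]. Section 4 shows that without it convergence can fail even for a convex quadratic.

Later analyses of penalty SQP, such as [2, 3], allow for unbounded penalty parameters, but their general conclusions concern cluster points or stationarity measures. Convergence of the whole sequence to a possibly non-isolated solution is usually obtained in one of two ways.

The first uses convexity and quasi-Fejér monotonicity. It covers steepest descent on convex and quasiconvex functions [4, 5]. Its variable metric forms [6, 7, 8] restrict how the matrices change, typically by $H_{k+1}\preceq(1+\eta_k)H_k$ with $\sum\eta_k<\infty$. Such a condition excludes even alternation between two distinct matrices.

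The second uses the Kurdyka-Łojasiewicz inequality. It permits freely varying metrics [9, 10], and it has been applied to SQP methods with semi-algebraic data [11]. However, smooth convex functions need not satisfy this inequality [12]. Convexity also does not make every descent method converge, since steepest descent with exact line searches can fail to do so [13].

The results below need neither a restriction on the variation of $H_k$ nor a Kurdyka-Łojasiewicz inequality. To my knowledge they are new even when there are no constraints.

The main tool is Theorem 3.2, which bounds the length of a sequence of approximate projections onto nested convex sets. For exact projections such a bound belongs to the theory of self-contracted curves [14, 15], which has been applied to gradient and proximal methods in a fixed metric [16]. That theory has been extended to an arbitrary fixed norm [17] and to certain relaxations of self-contractedness [18]. Here each step may exceed the shortest possible one by any fixed factor, however large.

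## 2 The Penalty Function Problem

The penalty function of [1] is

$$\Phi(x)=f(x)+\mu\theta(x)+\tfrac12\nu\theta(x)^2,\qquad \theta(x)=\max\{0,c_1(x),\dots,c_m(x)\}.$$

A point is *critical* if no directional derivative of $\Phi$ there is negative. Write $\Phi_k=\Phi(x_k)$ and $\theta_k=\theta(x_k)$. Unmarked norms are Euclidean.

Let $\ell_k(p)$ be the function obtained from $\Phi(x_k+p)$ by linearising $f$ and each $c_i$ at $x_k$. It is convex, and $\ell_k(0)=\Phi_k$. The direction $p_k$ minimises $\ell_k(p)+\frac12p^TH_kp$ subject to $\|p\|_\infty\le M$, where $M>0$ is fixed. Equivalently, $(p_k,\zeta_k)$ solves the Quadratic Programme (QP)

$$\begin{gathered}\min_{p,\zeta}\ \nabla f(x_k)^Tp+\tfrac12p^TH_kp+\mu\zeta+\tfrac12\nu\zeta^2\\ \text{subject to}\quad c_i(x_k)+\nabla c_i(x_k)^Tp\le\zeta\ \ \forall i,\qquad \zeta\ge0,\qquad \|p\|_\infty\le M.\end{gathered}\tag{2}$$

The predicted decrease and its square root are denoted by

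$$D_k=\Phi_k-\ell_k(p_k)-\tfrac12p_k^TH_kp_k,\qquad \sigma_k=\sqrt{D_k}.$$

The point $(0,\theta_k)$ is feasible for (2). Expanding the objective of (2) about its minimiser therefore gives

$$D_k\ge\tfrac12h_-\|p_k\|^2+\tfrac12\nu(\theta_k-\zeta_k)^2. \tag{3}$$

The minimality of $p_k$ and the convexity of $\ell_k$ give, respectively,

$$\ell_k(v)\ge\Phi_k-D_k-\tfrac12h_+\|v\|^2\quad\text{for }\|v\|\le M, \tag{4}$$

$$\ell_k(\alpha p_k)\le\Phi_k-\alpha D_k\quad\text{for }0\le\alpha\le1. \tag{5}$$

The algorithm is now restated in the detail needed here. Its constants satisfy $0<\rho<1$ and $\kappa_1,\kappa_3>1$. The stopping test is omitted, and the sequence of iterates is taken to be infinite.

**Algorithm A.**

1. INITIALIZATION. Choose $x_1$, and set $\mu=\nu=1$, $H_1=I$ and $k=1$.

2. DIRECTION. Solve (2), with the extra constraint $\zeta\le\theta_k$ if $\theta_k>\theta_{\rm cap}$. If this capping constraint is active, raise the penalty parameters and solve again.

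3. STEP. Set $x_{k+1}=x_k+\alpha_kp_k+\alpha_k^2t_k$, where
$$\Phi(x_k)-\Phi(x_{k+1})\ge\rho\alpha_kD_k. \tag{6}$$
The choice $\alpha_k=1$, $t_k=0$ is tried first. If it fails, a second order correction with $\|t_k\|\le\|p_k\|$ is formed, and $\alpha_k$ is the first acceptable member of $1,\frac12,\frac14,\dots$. If the parameters were raised in step 2, then $\theta_{k+1}\le\theta_k$ is required as well.

4. UPDATES. Let $\lambda_k$ be a multiplier estimate. Raise $\mu$ if $\theta_k\le\theta_{\rm crossover}$ and $\mu<\kappa_1\|\lambda_k\|_1$. Raise $\nu$ if $\theta_k>\theta_{\rm crossover}$ and $\mu+\nu\theta_k<\kappa_3\|\lambda_k\|_1$. Choose $H_{k+1}$, increment $k$, and return to step 2.

Here $\lambda_k$ is taken to be the vector of multipliers of the linearised constraints in (2). This choice enters only through part (ii) of Lemma 2.1.

While the parameters remain fixed the capping constraint is inactive, so $p_k$ solves (2). Put $\beta=\sqrt{8/h_-}$. Then (3) gives $\|x_{k+1}-x_k\|\le2\alpha_k\|p_k\|\le\beta\alpha_k\sigma_k$. With (6) this yields

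$$\|x_{k+1}-x_k\|\le\beta\sigma_k,\qquad \sigma_k\|x_{k+1}-x_k\|\le\frac\beta\rho(\Phi_k-\Phi_{k+1}). \tag{7}$$

If $D_k=0$, then $0$ minimises $\ell_k$, and the iterates stay at $x_k$ until the parameters change.

Part (i) of the next lemma is essentially Theorem 3.1 of [1].

**Lemma 2.1** *Suppose the penalty parameters are altered finitely often.*

*(i) If $x_k\to x^*$ along a subsequence, then $D_k\to0$ along it, and $x^*$ is critical.*

*(ii) If $D_k\to0$ along a subsequence, then $\theta_k\to0$ along it.*

*Consequently every cluster point is a KKT point of (1).*

**Proof.** (i) The values $\Phi_k$ eventually decrease to $\Phi(x^*)$, so $\alpha_kD_k\to0$. Suppose $D_k$ is bounded away from zero on a further subsequence. There $\alpha_k\to0$, so eventually the trial value $2\alpha_k$ was rejected. The vectors $p_k$ and $t_k$ are bounded and the data are $C^1$. Hence, uniformly along the subsequence,

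$$\Phi(x_k+\alpha p_k+\alpha^2t_k)=\ell_k(\alpha p_k)+o(\alpha)\le\Phi_k-\alpha D_k+o(\alpha). \tag{8}$$

All sufficiently small $\alpha$ are therefore acceptable, which is a contradiction.

Let $\ell_*$ be the model at $x^*$. Taking limits in (4) shows that the directional derivatives of $\ell_*$ at $0$ are non-negative. They equal those of $\Phi$ at $x^*$.

(ii) Consider an iteration after the last alteration, and suppose $\zeta_k>0$. The optimality conditions of (2) give $\|\lambda_k\|_1=\mu+\nu\zeta_k$. As step 4 makes no change, $\theta_k>\theta_{\rm crossover}$ and $\mu+\nu\theta_k\ge\kappa_3(\mu+\nu\zeta_k)$. Thus $\nu(\theta_k-\zeta_k)\ge(\kappa_3-1)\mu$, and (3) bounds $D_k$ away from zero. So when $D_k$ is small, $\zeta_k=0$, and (3) gives $\theta_k^2\le2D_k/\nu$.

Finally, at a feasible critical point the inclusion $0\in\partial\ell_*(0)$ gives the KKT conditions. ∎

## 3 Convergence

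The plan is to group the iterations into blocks, each of which acts as an approximate projection onto a convex set. A length bound for such projections is established first. To permit induction on the dimension, it is proved with an error term.

Fix $\gamma\in(0,1]$. Consider points $y_0,\dots,y_N$ in a Euclidean space, with positive weights $w_k\ge\|y_{k+1}-y_k\|$, and write $W(k,j)=w_k+\dots+w_{j-1}$. This weighted sequence is called *$\varepsilon$-admissible* if there are vectors $u_k$ with $\|u_k\|\le1$ such that

$$u_k^T(y_j-y_k)\ge\gamma w_k-\varepsilon W(k,j)\qquad\text{for all }0\le k<j\le N. \tag{9}$$

Any run of consecutive points of an admissible sequence is admissible.

**Lemma 3.1** *For each $d\ge0$ there are $\varepsilon_d\in(0,1]$ and $C_d\ge1$, depending only on $d$ and $\gamma$, such that every $\varepsilon_d$-admissible sequence in dimension $d$ satisfies*

$$W(0,N)\le C_d\|y_N-y_0\|.$$

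**Proof.** The proof is by induction on $d$. Its main part shows that, seen from any one point, all later points lie in a uniformly pointed cone. If they did not, the nearby vectors $u_k$ would be almost orthogonal to a common direction. Projecting along that direction would produce a closed admissible sequence in dimension $d-1$, which is impossible. The passage from pointed cones to a length bound follows the idea of [14, 15]. Induction on the dimension is also used in [17].

For $d=0$ take $\varepsilon_0=\gamma/2$ and $C_0=1$. Then (9) with $j=k+1$ forces $N=0$.

Let $d\ge1$, and write $\varepsilon'=\varepsilon_{d-1}$ and $C'=C_{d-1}$. Define

$$\eta_1=1,\qquad \delta_q=\frac{\varepsilon'\eta_{q-1}}{24C'},\qquad \eta_q=\delta_q^2\quad(2\le q\le d+1),\qquad \eta=\eta_{d+1}.$$

Partition the unit sphere into finitely many cells of diameter at most $\eta/2$, and let $J$ be their number. Put

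$$C=\frac{4J}{\gamma\eta}\Big(\frac6\gamma\Big)^J,\qquad \varepsilon=\min\Big\{\frac{\varepsilon'}2,\frac{\gamma\eta}{12C}\Big\}.$$

The result is proved with $C_d=C$ and $\varepsilon_d=\varepsilon$ by a second induction, on $N$. The case $N=0$ is trivial. Let $N\ge1$, and assume the result for shorter sequences.

*Step 1: the error in (9) is small relative to distance.* For $(k,j)\ne(0,N)$ the inductive hypothesis gives $W(k,j)\le C\|y_j-y_k\|$. For the remaining pair,

$$W(0,N)\le w_0+C\|y_N-y_1\|\le2Cw_0+C\|y_N-y_0\|,$$

while (9) gives $\gamma w_0\le\|y_N-y_0\|+\varepsilon W(0,N)$. Since $2C\varepsilon/\gamma\le\frac12$, it follows that $W(0,N)\le(6C/\gamma)\|y_N-y_0\|$. Hence, for all $k<j$,

$$u_k^T(y_j-y_k)\ge\gamma w_k-\tfrac12\eta\|y_j-y_k\|,\qquad\text{and so}\qquad w_k\le\frac2\gamma\|y_j-y_k\|. \tag{10}$$

In particular the points are distinct.

*Step 2: the later points lie in a pointed cone.* Fix $a<N$ and translate so that $y_a=0$. It is claimed that, for $1\le q\le d+1$, every convex combination of $q$ of the unit vectors $y_j/\|y_j\|$, $j>a$, has norm at least $\eta_q$.

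This is clear for $q=1$. Suppose it holds for $q-1$ but fails for $q$. With $\delta=\delta_q$, there is then a convex combination satisfying

$$\Big\|\sum_{i=1}^q\pi_ie_i\Big\|<\delta^2,\qquad\text{where } e_i=y_{j_i}/r_i,\quad r_i=\|y_{j_i}\|,\quad j_i>a. \tag{11}$$

For each $i$, the case $q-1$ shows that the norm in (11) is at least $(1-\pi_i)\eta_{q-1}-\pi_i\ge\eta_{q-1}-2\pi_i$. As $\delta^2\le\eta_{q-1}/2$, every $\pi_i$ is at least $\omega:=\eta_{q-1}/4$. Note that $\delta/\omega=\varepsilon'/(6C')$.

Let $r$ be the smallest $r_i$, and let $e$ be the corresponding $e_i$. Let $b>a$ be the first index with $W(a,b)\ge\delta r$. Since $W(a,j_i)\ge r$, this index exists and $b\le j_i$ for all $i$.

For $a\le k<b$ one has $\|y_k\|<\delta r$, and so $\|y_{j_i}-y_k\|\le2r_i$. Dividing (10) by $r_i$ and using $\eta\le\delta^2$ gives

$$u_k^Te_i\ \ge\ \frac{u_k^Ty_k+\gamma w_k}{r_i}-\delta^2\ \ge\ -2\delta. \tag{12}$$

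By (11), $\sum_i\pi_iu_k^Te_i<\delta^2$. Together with the lower bound $-2\delta$ and $\pi_i\ge\omega$, this gives

$$|u_k^Te|\le3\delta/\omega\le\varepsilon'/2. \tag{13}$$

Averaging the first inequality of (12) with the weights $\pi_i$, and using $\sum_i\pi_i/r_i\ge\omega/r$, gives

$$u_k^T(0-y_k)\ge\gamma w_k-2\delta^2r/\omega. \tag{14}$$

Let $P$ be the orthogonal projection onto $e^\perp$, so that $(Pu)^T(Pv)=u^Tv-(u^Te)(v^Te)$. By (9), (13) and $\varepsilon\le\varepsilon'/2$, the sequence $Py_a,\dots,Py_b$ is $\varepsilon'$-admissible, with the same weights and the vectors $Pu_k$. The result in dimension $d-1$ shows that

$$w':=\|Py_b\|\ge W(a,b)/C'\ge\delta r/C'>0.$$

Now append the point $Py_a=0$ to the projected sequence, giving the new step the weight $w'$. For $a\le k<b$, (13) and (14) yield

$$(Pu_k)^T(0-Py_k)\ge\gamma w_k-5\delta^2r/\omega\ge\gamma w_k-\varepsilon'w'.$$

For the new step, (9) holds with the vector $-Py_b/w'$. The extended sequence is therefore $\varepsilon'$-admissible. Its total weight is positive and its end points coincide, contradicting the result in dimension $d-1$. This proves the claim.

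By Carathéodory's theorem, the convex hull of the unit vectors from $y_a$ towards later points is at distance at least $\eta$ from the origin. Normalise the point of this hull nearest the origin. As $a$ was arbitrary, this gives unit vectors $\xi_k$ with

$$\xi_k^T(y_j-y_k)\ge\eta\|y_j-y_k\|\qquad\text{for all }k<j. \tag{15}$$

*Step 3: the total weight is bounded by the radius.* Translate so that $y_N=0$. Put $R_k=\|y_k\|$ and $R=\max_kR_k$.

Let $k_1<\dots<k_s$ be the indices whose vectors $\xi_k$ lie in a given cell. Let $\xi$ be a point of that cell, and set $k_{s+1}=N$. By (15) and (10),

$$\xi^T(y_{k_{i+1}}-y_{k_i})\ge\tfrac12\eta\|y_{k_{i+1}}-y_{k_i}\|\ge\tfrac14\gamma\eta\,w_{k_i}.$$

The left sides sum to at most $R$. Adding over the cells gives

$$W(0,N)\le\frac{4J}{\gamma\eta}R. \tag{16}$$

*Step 4: the radius is bounded by $R_0$.* Suppose $k<j<N$ and $R_j\ge2R_k$. Then $y_k/R_k$ and $y_j/R_j$ lie in different cells. To see this, note that $t:=-\xi_k^Ty_k/R_k\ge\eta$ by (15). If the cells were the same, then

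$$\xi_k^Ty_j\le R_j(-t+\eta/2)\le-tR_j/2\le-tR_k=\xi_k^Ty_k,$$

contrary to (15).

Starting from the index $0$, repeatedly select the first later index at which $R_k$ is at least twice its value at the previously selected index. At most $J$ indices are selected, counting $0$. By (10), $R_{k+1}\le R_k+w_k\le(3/\gamma)R_k$. Each selected value is thus at most $6/\gamma$ times its predecessor, and so

$$R\le2(6/\gamma)^{J-1}R_0\le(6/\gamma)^JR_0.$$

With (16) this gives $W(0,N)\le CR_0$, completing both inductions. ∎

**Theorem 3.2** *Given:*

1. *Convex sets $K_1\supseteq K_2\supseteq\dots\supseteq K_N$ in $\mathbb R^d$, and a constant $A\ge1$.*
2. *Points $y_0\in\mathbb R^d$ and $y_i\in K_i$ with $\|y_i-y_{i-1}\|\le A\operatorname{dist}(y_{i-1},K_i)$ for $1\le i\le N$.*

*Then, for a constant $\Gamma$ depending only on $d$ and $A$,*

$$\sum_{i=1}^N\|y_i-y_{i-1}\|\le\Gamma\operatorname{dist}(y_0,K_N).$$

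**Proof.** Take any $z\in K_N$, and append $y_{N+1}=z$ and $K_{N+1}=\{z\}$. If $y_{i+1}\ne y_i$, then $\operatorname{dist}(y_i,K_{i+1})>0$. Let $u_i$ be the unit vector from $y_i$ towards its projection onto the closure of $K_{i+1}$. All later points lie in $K_{i+1}$, so

$$u_i^T(y_j-y_i)\ge\operatorname{dist}(y_i,K_{i+1})\ge\|y_{i+1}-y_i\|/A\qquad\text{for }j>i.$$

Delete the steps of zero length, and apply Lemma 3.1 with $\gamma=1/A$ and the step lengths as weights. Then take the infimum over $z$. ∎

This theorem is now applied to Algorithm A. Below, $\varphi$ is a homeomorphism from a neighbourhood of a point $x^*$ onto an open ball in $\mathbb R^n$ centred at $\varphi(x^*)$.

**Assumption 3.3** *For some such $\varphi$, one of the following holds.*

*(a) The map $\varphi$ is a $C^1$ diffeomorphism, $f\circ\varphi^{-1}$ is convex, and $c_i\circ\varphi^{-1}$ is convex for each $i$ with $c_i(x^*)=\theta(x^*)$.*

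*(b) The maps $\varphi$ and $\varphi^{-1}$ are Lipschitz, every sublevel set of $\Phi\circ\varphi^{-1}$ is convex, and the gradients of $f$ and $c$ are Lipschitz near $x^*$.*

Case (a) covers many nonconvex problems. One example is a geometric programme in its original variables. Another is any problem whose functions are convex $C^1$ functions of a common $C^1$ map with surjective derivative at $x^*$.

Write $S(a,b)=\sum_{k=a}^{b-1}\|x_{k+1}-x_k\|$.

**Lemma 3.4** *Fix $\mu$ and $\nu$, and let Assumption 3.3 hold at $x^*$. There are a neighbourhood $U$ of $x^*$ and constants $C,r>0$ with the following property. Let $x_a,\dots,x_b\in U$ be consecutive iterates generated with these fixed parameters. Let $z\in U$ satisfy $\Phi(z)\le\Phi_b$, and put $E=\Phi_a-\Phi(z)$. Then*

$$S(a,b)\le C\big(\|x_a-z\|+\sqrt E+E/r\big). \tag{17}$$

*If $f$ and all $c_i$ are convex on $\mathbb R^n$, then (17) holds with $U=\mathbb R^n$, $r=M$, and $C$ depending only on $n$, $h_-$, $h_+$ and $\rho$.*

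**Proof.** The set $U$ is the preimage under $\varphi$ of a small ball about $\varphi(x^*)$. Let $L\ge1$ be a Lipschitz constant for $\varphi$ on $U$ and for its inverse. Put $\Sigma_k=\{y\in U:\Phi(y)\le\Phi_k\}$. The symbol $C$ denotes constants independent of $a$, $b$, $z$ and the iterates.

A preliminary reduction is valid for any $r>0$. The iterates stop moving once $D_k=0$, so it may be assumed that $a<b$ and $D_k>0$ for $a\le k<b$. Then $E>0$. Let $k_0$ be the first index in $[a,b)$ with $\sigma_k\le\min\{r,\sqrt E\}$, or $b$ if there is none. By (7),

$$S(a,k_0)\le(\beta/\rho)(\sqrt E+E/r).$$

It therefore suffices to show, when $k_0<b$, that

$$S(k_0,b)\le C(\|x_{k_0}-z\|+\sigma_{k_0}). \tag{18}$$

*Case (a).* Let $\tilde\ell_k$ be the model formed using only the constraints with $c_i(x^*)=\theta(x^*)$. Choose $U$ and $r\le M$ so small that the other constraints do not affect $\Phi$ on $U$, and that $\tilde\ell_k(v)=\ell_k(v)$ for $x_k\in U$ and $\|v\|\le r$. The sets $\varphi(\Sigma_k)$ are then convex. In the globally convex case keep all the constraints, and take $\varphi$ to be the identity, $U=\mathbb R^n$ and $r=M$.

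Suppose $0<\sigma_k\le r$. By (4), $\tilde\ell_k(v)\ge\Phi_k-(1+h_+/2)D_k$ when $\|v\|\le\sigma_k$. Convexity along rays from the origin extends this to

$$\tilde\ell_k(v)\ge\Phi_k-(1+h_+/2)\,\sigma_k(\sigma_k+\|v\|)\qquad\text{for all }v.$$

For $y\in U$ put $v=\varphi'(x_k)^{-1}(\varphi(y)-\varphi(x_k))$. The gradient inequality in the new variables gives $f(y)\ge f(x_k)+\nabla f(x_k)^Tv$, and likewise for the retained constraints. Thus $\Phi(y)\ge\tilde\ell_k(v)$. Since $\|v\|\le L^2\|y-x_k\|$,

$$\Phi_k-\Phi(y)\le B\sigma_k(\sigma_k+\|y-x_k\|),\qquad B=(1+h_+/2)L^2. \tag{19}$$

This also holds if $\sigma_k=0$, since $0$ then minimises $\tilde\ell_k$.

Let $k_{i+1}$ be the first index in $(k_i,b)$ with $\sigma_k\le\sigma_{k_i}/2$, or $b$ if there is none. The process ends with $k_q=b$. Put $s_i=\sigma_{k_i}$ for $i<q$, and $s_q=0$. Since $\sigma_k>s_i/2$ for $k_i\le k<k_{i+1}$, (7) and (19) give

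$$S(k_i,k_{i+1})\le\frac{2\beta}{\rho s_i}(\Phi_{k_i}-\Phi_{k_{i+1}})\le\frac{2\beta B}{\rho}\big(s_i+\operatorname{dist}(x_{k_i},\Sigma_{k_{i+1}})\big). \tag{20}$$

The term $s_i$ is absorbed by adding one coordinate. In $\mathbb R^{n+1}$ define

$$y_i=(\varphi(x_{k_i}),s_i),\qquad K_{i+1}=\varphi(\Sigma_{k_{i+1}})\times[0,s_i/2].$$

These sets are convex and nested, with $y_{i+1}\in K_{i+1}$ and $(\varphi(z),0)\in K_q$. Moreover

$$\operatorname{dist}(y_i,K_{i+1})\ge\max\big\{s_i/2,\ \operatorname{dist}(x_{k_i},\Sigma_{k_{i+1}})/L\big\}.$$

By (20), $S(k_i,k_{i+1})\le C\operatorname{dist}(y_i,K_{i+1})$. A bound of the same form holds for $\|y_{i+1}-y_i\|$, which is at most $LS(k_i,k_{i+1})+s_i$. Theorem 3.2 therefore applies, and

$$S(k_0,b)\le C\sum_{i<q}\|y_{i+1}-y_i\|\le C\Gamma\,\|y_0-(\varphi(z),0)\|.$$

This proves (18). In the globally convex case the constants involve only $n$, $\beta$, $h_+$ and $\rho$.

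*Case (b).* Let $V$ be a ball about $x^*$, of diameter at most $M$, on which the gradients are Lipschitz. Take $U$ inside the concentric ball of half the radius, and set $r=M$. For $x_k,y\in V$ one has $|\Phi(y)-\ell_k(y-x_k)|\le B\|y-x_k\|^2$ for some constant $B$. After $B$ is enlarged, (4) gives

$$\Phi(y)\ge\Phi_k-D_k-B\|y-x_k\|^2. \tag{21}$$

Let $a\le k\le j<b$, and put $y=x_j+\tau p_j$. For a sufficiently small fixed $\tau\in(0,1]$ this point lies in $V$. By (5), $\Phi(y)\le\Phi_j-\tau D_j+B\tau^2\|p_j\|^2$. Comparing with (21), and using $\Phi_j\le\Phi_k$, gives

$$\tau D_j\le D_k+2B\|x_j-x_k\|^2+3B\tau^2\|p_j\|^2.$$

If also $\tau\le h_-/(12B)$, the last term is at most $\tau D_j/2$ by (3). Hence

$$\sigma_j\le C(\sigma_k+\|x_j-x_k\|). \tag{22}$$

Divide the iterations from $k_0$ to $b$ into blocks. A block starting at $k$ ends at the first $j>k$ for which

$$j=b,\qquad\text{or}\qquad\Phi_k-\Phi_j\ge2D_k,\qquad\text{or}\qquad\sigma_j\le\sigma_k/2.$$

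Call the block *full* if $\Phi_k-\Phi_j\ge2D_k$.

For any block, (7) gives $S(k,j-1)\le4\beta\sigma_k/\rho$. Then (22) gives $\sigma_{j-1}\le C\sigma_k$, and (7) bounds the last step. So $S(k,j)\le C\sigma_k$. If $j<b$, then (22) also gives $\sigma_j\le C\sigma_k$, and $\sigma_j\le\sigma_k/2$ unless the block is full.

Let $g_0<\dots<g_{q-1}$ be the starting indices of the full blocks, and put $g_q=b$. Summing geometric series over the other blocks gives

$$S(k_0,g_0)\le C\sigma_{k_0},\qquad S(g_i,g_{i+1})\le C\sigma_{g_i}\quad(i<q).$$

If $q=0$, this proves (18). Otherwise, each $y\in\Sigma_{g_{i+1}}$ has $\Phi(y)\le\Phi_{g_i}-2D_{g_i}$, so (21) gives $\sigma_{g_i}\le\sqrt B\,\|y-x_{g_i}\|$. Therefore

$$S(g_i,g_{i+1})\le C\operatorname{dist}\big(\varphi(x_{g_i}),\varphi(\Sigma_{g_{i+1}})\big).$$

Theorem 3.2 now applies to the points $\varphi(x_{g_i})$ and the convex sets $\varphi(\Sigma_{g_i})$. It yields $S(g_0,b)\le C\|x_{g_0}-z\|$, and (18) follows. ∎

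**Theorem 3.5** *Given:*

1. *The matrices satisfy Assumption 1.1.*
2. *Algorithm A alters the penalty parameters finitely often.*
3. *Assumption 3.3 holds, for the final parameter values, at some cluster point $x^*$ of the iterates.*

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$, the whole sequence converges to $x^*$, and $x^*$ is a KKT point of (1).*

**Proof.** The iterates are shown to be trapped near $x^*$, as in analyses based on the Łojasiewicz inequality [9]. After the last alteration $\Phi_k$ decreases to $\Phi(x^*)$. By (7),

$$\|x_{k+1}-x_k\|^2\le(\beta^2/\rho)(\Phi_k-\Phi_{k+1})\to0.$$

Let the set $U$ of Lemma 3.4 contain the ball of radius $3R$ about $x^*$. Choose $a$ beyond the last alteration so that $\|x_a-x^*\|<R$, all steps from $x_a$ onwards are shorter than $R$, and the right side of (17) with $z=x^*$ is less than $R$.

If $x_a,\dots,x_b\in U$, then $S(a,b)<R$. Hence $\|x_{b+1}-x^*\|<3R$, and $x_{b+1}\in U$. By induction $S(a,b)<R$ for every $b$. The sequence therefore converges, and its limit must be $x^*$. Lemma 2.1 gives the KKT conditions. ∎

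For convex programmes the existence of a cluster point need not be assumed.

**Theorem 3.6** *Given:*

1. *The matrices satisfy Assumption 1.1.*
2. *Algorithm A does not alter the penalty parameters from iteration $a$ onwards.*
3. *The functions $f,c_1,\dots,c_m$ are convex on $\mathbb R^n$.*

*Then $\|x_k\|\to\infty$ if the final penalty function $\Phi$ has no minimiser. If $\Phi$ has a minimiser $z$, the iterates converge to a solution of (1), and*

$$\sum_{k\ge a}\|x_{k+1}-x_k\|\le C\big(\|x_a-z\|+\sqrt E+E/M\big),\qquad E=\Phi_a-\Phi(z),$$

*where $C$ depends only on $n$, $h_-$, $h_+$ and $\rho$. The second alternative occurs whenever (1) has a KKT point.*

**Proof.** By Lemma 2.1 any cluster point is feasible and critical. As $\Phi$ is convex, such a point minimises $\Phi$ and solves (1). If $\Phi$ has no minimiser there is thus no cluster point. If it has one, Lemma 3.4 gives the stated bound, and hence convergence.

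Now let $z$ be a KKT point with multiplier $\lambda^*$, and put $\Lambda=\|\lambda^*\|_1$. Since $z$ minimises the Lagrangian, $f(x)\ge f(z)-\Lambda\theta(x)$ for all $x$. Thus

$$\Phi(x)\ge f(z)+(\mu-\Lambda)\theta(x)+\tfrac12\nu\theta(x)^2. \tag{23}$$

As $\nu>0$, the function $\Phi$ is bounded below.

If $\liminf D_k>0$, then (7) would give finite length and hence convergence, contradicting Lemma 2.1(i). So $D_k\to0$ along a subsequence, and $\theta_k\to0$ along it by Lemma 2.1(ii). By (23) and monotonicity, $\Phi_k\ge f(z)=\Phi(z)$ for all $k\ge a$. Lemma 3.4 applies with this $z$, so the iterates converge. Their limit minimises $\Phi$. ∎

The constant in Theorem 3.6 does not depend on $\mu$ or $\nu$. This allows the hypothesis on the parameters to be removed by the classical device of raising the penalty only near approximate minimisers of $\Phi$.

**Algorithm B.** Proceed as in Algorithm A, but omit the capping constraint and replace the penalty update by the following rule. With $j$ denoting the number of earlier alterations, double $\mu$ if

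$$\sigma_k<\min\{M,\ \theta_k/j!\}. \tag{24}$$

The parameter $\nu$ keeps its initial value.

By (8), every arc search of Algorithm B is finite.

**Theorem 3.7** *Given:*

1. *The matrices satisfy Assumption 1.1.*
2. *The functions $f,c_1,\dots,c_m$ are convex on $\mathbb R^n$, and (1) has a KKT point.*

*Then, from any starting point, Algorithm B alters $\mu$ finitely often, $\sum_k\|x_{k+1}-x_k\|<\infty$, and the iterates converge to a solution of (1).*

**Proof.** Suppose $\mu$ is altered infinitely often. It is shown that the iterates grow at most geometrically in the number of alterations, whereas (24) requires factorial growth.

Let $z$ and $\Lambda$ be as in (23). Call the iterations performed with $\mu=2^j$ stage $j$, and consider only stages with $\mu\ge\Lambda+1$. In these stages $z$ minimises $\Phi$, and

$$\theta(x)\le(\mu-\Lambda)\theta(x)\le\Phi(x)-f(z). \tag{25}$$

Let $E_j$ and $R_j$ be the values of $\Phi(x)-f(z)$ and $\|x-z\|$ at the first iterate of stage $j$. Doubling $\mu$ adds $\mu\theta$ to $\Phi$, and (25) gives $\mu\theta\le(1+\Lambda)(\Phi-f(z))$. Since $\Phi$ does not increase within a stage,

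$$E_{j+1}\le(2+\Lambda)E_j.$$

By Lemma 3.4, every iterate of stage $j$, and the first of stage $j+1$, lies within

$$R_j+C\big(R_j+\sqrt{E_j}+E_j/M\big)$$

of $z$, with $C$ independent of $j$. Hence there is a constant $Q$ such that $\|x_k-z\|\le Q^j$ throughout stage $j$, for all large $j$.

At the last iteration $k$ of stage $j$ the test (24) holds, so $\theta_k>0$ and $\sigma_k<M$. By (25) and (19),

$$\theta_k\le\Phi_k-\Phi(z)\le B\sigma_k(M+\|x_k-z\|)\le\frac{\theta_k}{j!}\,B(M+Q^j).$$

Thus $j!\le B(M+Q^j)$ for all large $j$, which is impossible.

The number $j$ of alterations is therefore eventually constant, and from then on $\sigma_k\ge\min\{M,\theta_k/j!\}$. So Lemma 2.1(ii) holds for Algorithm B. No other property of the update rule was used in proving Theorem 3.6, and that proof gives the remaining conclusions. ∎

The existence of a KKT point is also necessary for the conclusions of Theorem 3.7, since by Lemma 2.1 the limit is one.

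## 4 Examples and Concluding Remarks

The first example shows that the lower eigenvalue bound cannot be dropped. Let $n=2$ and $f(u,v)=v^2/4$, with the single constraint function $c\equiv-1$. Start from $x_1=(0,M)$, and write $x_k=(u_k,v_k)$. Define

$$p_1=(0,-v_1/2)^T,\qquad p_k=((-1)^kM,-v_k/2)^T\quad(k\ge2),$$

$$H_k=\begin{pmatrix}0&0\\0&1\end{pmatrix}+I-\frac{p_kp_k^T}{\|p_k\|^2}.$$

Then $H_1=I$, each $H_k$ is positive definite, and $\|H_k\|\le2$. Since $H_kp_k=-\nabla f(x_k)$ and $\|p_k\|_\infty\le M$, the vector $p_k$ solves the QP. The predicted decrease is $v_k^2/8$ and the actual decrease is $3v_k^2/16$, so every unit step is accepted. The multipliers vanish, so the parameters are never altered. All three hypotheses of Theorem 3.1 of [1] hold, yet both $(0,0)$ and $(M,0)$ are cluster points.

The second example shows that the constant in Theorem 3.2 must depend on the dimension. In $\mathbb R^d$ let $K_i$ be the subspace on which the first $i$ coordinates vanish. For $0\le i\le d-1$ let

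$$y_i=(\underbrace{0,\dots,0}_{i},\underbrace{1,\dots,1}_{d-1-i},\,i).$$

The hypotheses hold with $A=\sqrt2$. The origin lies in every $K_i$, but the distance to it grows from $\sqrt{d-1}$ to $d-1$. Approximate projections can thus be far from Fejér monotone. The constant produced by Lemma 3.1 grows very much faster with $d$ than this example requires, and its true order is left open.

Theorem 3.2 is not tied to SQP. Let $f$ be differentiable and convex with a minimiser. Consider any sequence of non-stationary points satisfying, for some $\gamma\in(0,1]$,

$$f(x_k)-f(x_{k+1})\ge\gamma\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|.$$

The gradient inequality gives $\operatorname{dist}(x_k,\{f\le f(x_{k+1})\})\ge\gamma\|x_{k+1}-x_k\|$, so the sequence has finite length. This is a convex counterpart of the theorem proved for analytic functions in [9].

In summary, under the stated convexity conditions, two-sided eigenvalue bounds are the only property of the matrices needed for the whole sequence to converge. Whether a particular quasi-Newton formula maintains those bounds is a separate question. They can always be enforced by truncating eigenvalues or by resetting the matrix, and the results hold however often this is done.
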